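# Noisy ordered unlabeled sensing: the recovery threshold and the optimal error at low signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered unlabeled sensing is linear regression in which some responses have been deleted at unknown positions. We study it for an $m\times n$ Gaussian design and a unit signal. Each response survives independently with probability $p$, and Gaussian noise leaves it with correlation $\theta$ with its noiseless value. Let $m/n\to\alpha$ and put $\alpha_*=3(1-p)/(p^3\theta^4)$.

For every $\theta\in(0,1]$ and $\alpha>\alpha_*$, a randomized polynomial-time algorithm finds an estimate whose correlation with the signal stays bounded away from zero. As $\theta\to0$ this threshold is sharp: for a uniformly random signal, the least mean squared error is $\min\{1,(1+o(1))\alpha_*/\alpha\}$, where the limit $n\to\infty$ is taken first. That error is attained in polynomial time. The constant $3$ comes from the Kardar–Parisi–Zhang (KPZ) equation.

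## 1. Introduction

Hadamard asked three things of an inverse problem: existence, uniqueness and stability. The last is quantitative. To settle it is to say how large the error must be for a given amount of noisy data.

For linear regression the answer is familiar. Let $A\in\mathbb R^{m\times n}$ and $\omega\in\mathbb R^m$ be standard Gaussian, let $\|x^*\|=1$, and observe $y=\theta Ax^*+\sqrt{1-\theta^2}\,\omega$. The estimate $A^\top y/(\theta m)$ has mean squared error $(n+\theta^2)/(\theta^2m)$. It is correlated with $x^*$ for every positive ratio $m/n$.

In *homomorphic sensing* (Tsakiris & Peng, 2019), an unknown matrix from a known finite set acts on the measurements before we see them. The manuscript (Anonymous, 2020) sets out to locate the boundary between well-posed and ill-posed problems of this kind. It gives algebraic conditions for uniqueness and leaves the noisy case untreated. This paper finds that boundary, under heavy noise, for one of the examples it lists.

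### 1.1. Ordered unlabeled sensing and related examples

In *unlabeled sensing* the unknown matrix selects $r$ of the $m$ measurements and lists them in some order. For a generic design, $r\ge2n$ gives uniqueness (Unnikrishnan et al., 2018). Stability holds when the noise is below a threshold that depends on the instance (Peng & Tsakiris, 2021). For $r=m$, statistical limits have been studied by Pananjady et al. (2018), Lufkin et al. (2024) and Gong et al. (2026).

In *ordered unlabeled sensing* the selection preserves order, as when a sensor drops readings that carry no time stamps. Haghighatshoar & Caire (2018) introduced this problem. They proved a restricted isometry property when the lost fraction is small, and used it to analyze alternating minimization. We know of no earlier determination of its recovery threshold or its optimal error.

Viewed as a channel, an order-preserving selection is a *deletion channel*. Jeong & Pernice (2026) treat that channel as a directed polymer in a rank-one environment, and arXiv:2612.17815 obtains information rates of order $p^3$ for independent inputs. The related problem of finding a random path in noise was studied by Arias-Castro et al. (2008) and Kim & Lamacraft (2024). None of these involves unknown regression coefficients. For regression through a *memoryless* channel, the optimal errors are known (Barbier et al., 2019).

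### 1.2. Contributions of this paper

For Gaussian designs and independent deletions we prove two results.

- At every noise level, including zero noise, a polynomial-time algorithm obtains positive correlation as soon as $\alpha>\alpha_*$ (Theorem 1).
- For small $\theta$, its squared error is at most $(1+\varepsilon)\alpha_*/\alpha$. No estimator does better than $\min\{1,(1-\varepsilon)\alpha_*/\alpha\}$ on a uniformly random signal (Theorem 2). In particular, below $(1-\varepsilon)\alpha_*$ nothing beats the estimate $0$.

Both proofs follow the same recursion. An estimate with squared correlation $q$ locates the surviving measurements to within order $1/q$ positions. This rough alignment yields a new estimate with $q'/(1-q')\approx q\alpha/\alpha_*$.

We borrow the polymer scaling limit from Alberts et al. (2014a; 2014b), and we use a theorem of Das & Tsai (2021). Our iteration is a form of approximate message passing (Rangan, 2011), analyzed by Gaussian conditioning (Bayati & Montanari, 2011; Bolthausen, 2014; Li & Wei, 2022). It must run for order $\log n$ rounds, with a discontinuous alignment step and an arbitrarily small gain per round. The new observation that makes this possible is that the correction needed in each round can be described with a bounded number of bits. All sequences of corrections can therefore be tried.

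## 2. Theory

### 2.1. Noisy ordered unlabeled sensing

#### 2.1.1. Which coefficients, designs and selections?

Fix $p\in(0,1)$, $\theta\in(0,1]$ and $\alpha>0$, and let $n\to\infty$ with $m/n\to\alpha$. For a unit vector $x^*\in\mathbb R^n$ we observe $A$ and

$$y=\theta\,SAx^*+\sqrt{1-\theta^2}\,\omega. \tag{1}$$

Here $A$ and $\omega$ have independent standard Gaussian entries. The order-preserving selection $S$ keeps each row with probability $p$, independently of everything else. The parameters are known, and the signal-to-noise ratio is $\theta^2/(1-\theta^2)$. The boundary we shall find is:

> **The Measurement Constraint**
> $$\alpha>\alpha_*:=\frac{3(1-p)}{p^3\theta^4}. \tag{2}$$

#### 2.1.2. Recovery guarantees

**Theorem 1.** *For $p,\varepsilon\in(0,1)$ there is $c_*=c_*(p,\varepsilon)>0$ with the following property. For every $\theta\in(0,1]$ and $\alpha>(1+\varepsilon)\alpha_*$, a randomized polynomial-time algorithm returns a unit vector $\hat x$ such that, for each fixed $x^*$, with probability tending to one,*

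$$\langle\hat x,x^*\rangle\ \ge\ \min\Big\{1-(1+\varepsilon)\frac{\alpha_*}{\alpha},\ \frac{c_*}{\theta^2}\Big\}^{1/2}.$$

**Theorem 2.** *For $p,\varepsilon\in(0,1)$ there is $\theta_0>0$ with the following property. If $\theta\le\theta_0$ and $x^*$ is uniform on the sphere, then for every $\alpha$ and every estimator,*

$$\liminf_{n\to\infty}\mathbb E\|\hat x-x^*\|^2\ \ge\ \min\Big\{1,\ (1-\varepsilon)\frac{\alpha_*}{\alpha}\Big\}.$$

**Remark 1.** Running time counts real arithmetic operations and Gaussian random draws. The degree of the polynomial, and a finite table used by the algorithm, depend on $p,\theta,\alpha,\varepsilon$. We make no claim of practicality.

Throughout, $X_j$ is the number of survivors among the first $j$ rows, $D=S^\top S$, and $Y=S^\top y$. Thus $Y$ puts the responses back in their true positions. The letter $N$ denotes an independent standard Gaussian vector, and $c,C$ are positive constants that may change between occurrences.

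**Definition 1** (copy)**.** *A vector $u$ is a $\tau$-copy if, given $(S,y)$, it is Gaussian with mean $\tau Y$ and covariance $I-\tau^2D$.*

For a fixed unit vector $v$, the vector $Av$ is a $\theta\langle v,x^*\rangle$-copy. We therefore begin by asking what a weak copy reveals about $Y$.

### 2.2. Why the constant 3?

#### 2.2.1. A Brownian path in white noise

A *test family* is a finite $L^2$-orthonormal family $f=(f_1,\dots,f_d)$ of continuous, piecewise linear, compactly supported functions on $(0,1)\times\mathbb R$. For a random continuous path $\gamma$ and $\beta\ge0$, put

$$\mu_k=\int_0^1f_k(t,\gamma_t)\,dt,\qquad O=\beta\mu+N,\qquad K_f(\beta)=\operatorname{Div}(O),$$

where $\operatorname{Div}$ is Kullback–Leibler divergence from the standard Gaussian law.

Let $\Xi$ be space-time white noise. Let $\rho_k(t,\cdot)$ be the density of a standard Brownian bridge at times $t_1<\dots<t_k$, and define

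$$Z_\beta=\sum_{k\ge0}\beta^k\int_{0<t_1<\dots<t_k<1}\int_{\mathbb R^k}\rho_k(t,x)\,\Xi(dt_1dx_1)\cdots\Xi(dt_kdx_k).$$

We use two published facts.

1. The series converges in $L^2$ to a positive variable of mean one, with $\mathbb EZ_\beta^2=\sum_k\beta^{2k}\|\rho_k\|_2^2$. It has the law of $\sqrt{2\pi T}\,\mathcal Z(T,0)$ at $T=\beta^4$, where $\partial_t\mathcal Z=\frac12\partial_x^2\mathcal Z+\mathcal Z\Xi$ and $\mathcal Z(0,\cdot)=\delta_0$ (Alberts et al., 2014a; 2014b). The logarithm of $\mathcal Z$ solves the KPZ equation.
2. For every real $k>0$, $\ T^{-1}\log\mathbb E\mathcal Z(T,0)^k\to(k^3-k)/24$ as $T\to\infty$ (Das & Tsai, 2021).

Put $K(\beta)=\mathbb E[Z_\beta\log Z_\beta]$.

**Lemma 1.** *As $\beta\to\infty$, $K(\beta)/\beta^4\to1/12$. If $\gamma$ is a Brownian bridge with any fixed endpoints, then $K_f(\beta)\le K(\beta)$. Moreover, $K_f(\beta)$ increases to $K(\beta)$ as $f$ exhausts an orthonormal basis.*

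*Proof.* The convex functions $k\mapsto\beta^{-4}\log\mathbb EZ_\beta^k$ converge to $(k^3-k)/24$. Hence their derivatives at $k=1$, which equal $K(\beta)/\beta^4$, converge to $1/12$.

A translation and a shear of the plane reduce the other claims to endpoints zero. For $h$ in the span of $f$, the series gives

$$\mathbb E\big[Z_\beta e^{\Xi(h)-\|h\|^2/2}\big]=\mathbb E\exp\Big(\beta\int_0^1 h(t,\gamma_t)\,dt\Big).$$

So $\mathbb E[Z_\beta\mid\Xi(f)]$ is the likelihood ratio of $O$ against $N$. Jensen's inequality and $L^2$ martingale convergence finish the proof. $\square$

An algorithm will not know the endpoints. Call $\gamma$ *free* if it is a Brownian motion started uniformly in $[0,1]$.

**Lemma 2.** *Let $\gamma$ be free and $\eta\in(0,1)$. For every large $\beta$ there are a test family and a step function $\chi:\mathbb R^d\to\mathbb R^d$, constant on each of finitely many boxes and zero elsewhere, such that*

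$$K_f(\beta)\ge(1-\eta)\frac{\beta^4}{12},\qquad \mathbb E\|\chi(O)\|^2<1,\qquad \mathbb E\langle\chi(O),\mu\rangle>(1-\eta)\frac{\beta}{\sqrt3}.$$

*Proof.* Put $\delta=\eta^2/4$ and cut time at $\delta$ and $1-\delta$. Take the first $d$ members of an orthonormal basis in each of the three strips. They give observations $O_1,O_2,O_3$. Let $f$ be the middle family, and let $\Theta=(\gamma_0,\gamma_1)$.

By Lemma 1, $\mathbb E\operatorname{Div}(O_1,O_2,O_3\mid\Theta)\ge K(\beta)-1$ for large $d$. Given $\Theta$ and $(\gamma_\delta,\gamma_{1-\delta})$, the three pieces of the path are independent bridges. The chain rule, convexity of divergence and Brownian scaling therefore give

$$\mathbb E\operatorname{Div}(O_2\mid\Theta)\ge K(\beta)-1-2K(\delta^{1/4}\beta).$$

Removing the conditioning costs $I(\Theta;O_2)\le I(\Theta;\gamma_\delta,\gamma_{1-\delta})$, which is finite and independent of $\beta$. Thus $K_f(\beta)\ge(1-2\delta-o(1))\beta^4/12$. Also $K_f\le K$ everywhere, by convexity.

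Let $\hat\mu=\mathbb E[\mu\mid O]$. The I–MMSE formula (Guo et al., 2005) gives $dK_f/d(\beta^2)=\frac12\mathbb E\|\hat\mu\|^2$, and this quantity is nondecreasing in $\beta$. For large $\beta$, then,

$$\mathbb E\|\hat\mu\|^2\ge\frac{2\big[K_f(\beta)-K(\beta\sqrt{1-\eta})\big]}{\eta\beta^2}>(1-\eta)\frac{\beta^2}3.$$

Normalize $\hat\mu$ in $L^2$, shrink it slightly, and approximate it by a step function. $\square$

#### 2.2.2. One block of measurements

Consider a block of $L$ rows, numbered $1,\dots,L$, and put $W=\lceil\sqrt{Lp(1-p)}\rceil$. The *coupling* of a $\tau$-copy is $\tau p\sqrt{L/W}$. As $L\to\infty$, it tends to $\beta$ exactly when

$$L\tau^4\to\beta^4(1-p)/p^3. \tag{3}$$

Given a test family, an integer offset $o$ and a slope $p'$, define *templates* $e_k\in\mathbb R^L$ by

$$e_k(j)=\frac1{\sqrt{LW}}\sum_if_k\Big(\frac jL,\frac{i-o-p'j}W\Big)y_i.$$

Entries of $y$ outside its range are read as zero. Below, $X_0$ counts the survivors before the block, and the offset may depend on the selection but not on the values $y_i$.

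**Lemma 3.** *Let $L\to\infty$ and $p'\to p$, and let $u$ be a $\tau$-copy whose coupling tends to $\beta\ge0$. Suppose $t\mapsto(X_{\lfloor tL\rfloor}-o-p'tL)/W$ converges in law, in the uniform norm, to a continuous path $\gamma$. Then, jointly in law,*

$$(\langle e_k,e_l\rangle)_{k,l}\to I,\qquad(\tau\langle e_k,Y\rangle)_k\to\beta\mu,\qquad(\langle e_k,u\rangle)_k\to\beta\mu+N.$$

*With probability tending to one, the templates use only responses from this block.*

*Proof.* By Skorokhod's representation we may fix paths that converge uniformly. The last claim holds because the supports avoid $t=0,1$ and $W=o(L)$.

Write $e_k=M_k^\top y$. Riemann sums give $\langle M_k,M_l\rangle_F\to\delta_{kl}$. Each row and column of $M_k$ has $O(W)$ nonzero entries, so $\|M_k\|_{\rm op}^2=O(W/L)\to0$. A Gaussian quadratic form with matrix $H$ has variance at most $2\|H\|_F^2$. This proves the first limit.

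The same bound shows that $\tau\langle e_k,Y\rangle$ has variance $O(\tau^2)\to0$. The survivors have asymptotic density $p$, so its mean is $\tau p\sqrt{L/W}\,(\mu_k+o(1))$. Finally, given $y$, the vector $(\langle e_k,u-\tau Y\rangle)_k$ is centered Gaussian with covariance tending to $I$. $\square$

#### 2.2.3. Many blocks

Cut the first $BL$ rows into $B$ blocks, and draw independent uniform *shifts* $\ell_b\in\mathbb Z/W\mathbb Z$. The *reference offset* $o_b^*$ is the largest integer at most $X_{(b-1)L}$ that is congruent to $\ell_b$.

The differences $X_{(b-1)L}-o^*_b$ are uniform on $\{0,\dots,W-1\}$, and independent of each other and of the data. By Donsker's theorem, Lemma 3 applies in each block with offset $o_b^*$, slope $p$ and a free path.

For $s\in[0,1)$, let $F_L(s)=I(u;y)$, where there are $L$ rows in total and $u$ is a $\sqrt s$-copy. Equivalently, $u$ is standard Gaussian and $y=\sqrt s\,Su+\sqrt{1-s}\,\omega$. Revealing where two outputs were joined shows that $F_L$ is subadditive in $L$. Hence $F(s)=\lim_LF_L(s)/L=\inf_LF_L(s)/L$ exists.

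**Proposition 1.** *As $s\to0$, $\ F(s)=(1+o(1))\dfrac{p^3s^2}{12(1-p)}$.*

*Proof.* Fix $\beta$, and let $s\to0$ and $L\to\infty$ with coupling tending to $\beta$.

*Upper bound.* We show that $F_L(s)\to K(\beta)$. The length $r$ of $y$ is independent of $u$, and the information given $r$ is at most $L$. So it suffices to condition on any sequence of lengths with $|r-pL|\le L^{2/3}$. Put $p'=r/L$. The selection is now uniform, and its rescaled path converges to a Brownian bridge.

Let $Z$ be the likelihood ratio of $(u,y)$ against the law $Q$ under which they are independent. Then

$$\mathbb E_QZ^2=\mathbb E(1-s)^{-R}=\sum_k\Big(\frac s{1-s}\Big)^k\mathbb E\binom Rk, \tag{4}$$

where $R$ counts the indices $i$ at which two independent selections have the same $i$-th row. Indeed, superimpose the two matchings. A cycle must be a doubled edge, since an order-preserving bijection between two finite sets is unique. Each doubled edge integrates to $1/(1-s)$. Each path integrates to $1$, one leaf at a time.

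We have $\mathbb E\binom Rk=\sum_{j,i}P(j,i)^2$, summed over increasing $k$-tuples, where $P(j,i)$ is the probability that $j_l$ is the $i_l$-th survivor for all $l$. Put $j_0=i_0=0$, $j_{k+1}=L+1$, $i_{k+1}=r+1$ and $\Delta_l=j_{l+1}-j_l$. In terms of binomial probabilities with parameter $p'$,

$$P(j,i)=\frac{p'^{\,k}}{\operatorname{Bin}(L;r)}\prod_{l=0}^k\operatorname{Bin}(\Delta_l-1;\,i_{l+1}-i_l-1).$$

When all $\Delta_l/L$ are bounded below, the local limit theorem gives

$$W^kP(j,i)=p^k\rho_k\big(j/L,(i-p'j)/W\big)+o(1)$$

uniformly in $i$. In all cases, $\sum_iP^2\le\max_iP\le C^{k+1}\sqrt L\prod_l\Delta_l^{-1/2}$. These singularities are integrable. Comparison with the coefficients of $(1-x)^{-(k+1)/2}$ also gives

$$\mathbb E\binom Rk\le C^kL^{k/2}\big/\Gamma\big(\tfrac{k+1}2\big)\qquad(k\ge1).$$

Since $s=O(L^{-1/2})$, dominated convergence in (4) yields $\mathbb E_QZ^2\to\mathbb EZ_\beta^2$.

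Take any test family and any bounded continuous $\varphi$, and let $O_L=(\langle e_k,u\rangle)_k$ with offset $0$. Expand the square and apply Lemma 3 under both laws to get

$$\mathbb E_Q\big(Z-\varphi(O_L)\big)^2\to\mathbb E\big(Z_\beta-\varphi(\Xi(f))\big)^2.$$

The right side can be made arbitrarily small. Hence $Z\to Z_\beta$ in law under $Q$, and boundedness in $L^2$ gives $\mathbb E_QZ\log Z\to K(\beta)$. Thus $\limsup LF(s)\le K(\beta)$.

*Lower bound.* Use $B$ blocks. Given the shifts and $o^*_{b-1}$, the offset $o_b^*$ lies in a known residue class modulo $W$, at mean distance $O(W)$ from $o_{b-1}^*+pL$. So the reference offsets have conditional entropy at most $CB$, with $C$ absolute. The blocks $u_b$ are independent, and therefore

$$F_{BL}(s)\ge\sum_bI(u_b;y,o_b^*)-CB.$$

By data processing, Lemma 3 and lower semicontinuity of divergence, each summand is at least $K_f(\beta)-o(1)$, uniformly in $b$. Here the path is free and $f$ comes from Lemma 2. Thus $\liminf LF(s)\ge K_f(\beta)-C$.

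Now use (3) with $\tau^2=s$, and let $\beta\to\infty$ in Lemmas 1 and 2. $\square$

**Remark 2.** A second-moment approximation would replace $K(\beta)\sim\beta^4/12$ by $\frac12\log\mathbb EZ_\beta^2\sim\beta^4/8$. It would predict the wrong constant, $2$, in (2).

### 2.3. Which errors are unavoidable?

*Proof of Theorem 2.*

**Step 1: the block length.** For a block of length $L$, let $\Lambda(z,y)$ be the density of its output given $Ax^*=z$, relative to the marginal law of $y$. Define

$$\Lambda_q(w,y)=\mathbb E_N\Lambda(w+\sqrt{1-q}\,N,y),\qquad J(q)=\mathbb E\frac{\|\nabla_w\Lambda_q\|^2}{\Lambda_q},$$

where $w\sim\mathcal N(0,qI)$ is independent of $y$. Then $F_L(\theta^2q)=\mathbb E\Lambda_q\log\Lambda_q$.

When $w$ is a Brownian motion indexed by $q$, both $\Lambda_q$ and its gradient are martingales. Itô's formula gives $J(q)=2\theta^2F_L'(\theta^2q)$, and Jensen's inequality shows that $J$ is nondecreasing. This holds for every $\theta<1$, so $F_L$ is convex.

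Bound $F_L'(s)$ by the difference quotient on $[s,(1+\varepsilon)s]$. By Proposition 1, there is $\theta_0<1$ such that $\limsup_LJ(q)/L\le(1+\varepsilon)q/\alpha_*$ whenever $\theta\le\theta_0$ and $q\in(0,1]$. Fix such a $\theta$ and any $\delta>0$. By monotonicity we can fix $L$ with

$$J(q)\le L\big((1+\varepsilon)q/\alpha_*+\delta\big)\qquad(0\le q\le1). \tag{5}$$

**Step 2: extra information.** Reveal the block boundaries in $y$, add independent blocks until there are $B$ full ones, and reveal $y_0=\sqrt t\,x^*+N$. This can only help the estimator. An incomplete block is kept as it is and contributes $O(1)$ below.

Write $[\,\cdot\,]$ for posterior expectation, $M=[x]$, $q=\|M\|^2$, and $\Sigma$ for the posterior covariance. A superscript minus means that block $1$ is omitted. The least error is now $1-\mathbb Eq$.

We have $\partial_t\mathbb Eq=\mathbb E\operatorname{tr}\Sigma^2$ and $\mathbb E\|M-M^-\|^2=\mathbb Eq-\mathbb Eq^-$. Average over $0\le t\le\sqrt n$ and $1\le B-\lfloor m/L\rfloor\le\sqrt n$. Since $0\le q\le1$, some choice of $t,B$ satisfies

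$$\mathbb E\operatorname{tr}\Sigma^2+\mathbb E\operatorname{tr}(\Sigma^-)^2+\mathbb E\|M-M^-\|^2\to0. \tag{6}$$

For independent posterior samples $x_1,x_2,x_3$, put $R_{ij}=\langle x_i,x_j\rangle$. Then $[(R_{12}-q)^2]=\operatorname{tr}\Sigma^2+2M^\top\Sigma M$, so $R_{12}-q\to0$ in $L^2$. The same holds without block $1$.

**Step 3: integration by parts.** Let $\Gamma(x)$ be the gradient of $z\mapsto\sum_b\log\Lambda(z_b,y_b)$ at $z=Ax$, and write $\Gamma_i=\Gamma(x_i)$. At $x=x^*$ it is a conditional expectation of $\theta S^\top\omega/\sqrt{1-\theta^2}$, so $\mathbb E\|\Gamma_i\|^4=O(n^2)$.

Put $P=I-x_1x_1^\top$. Integration by parts on the sphere gives

$$(n-1)q=\big[M^\top P(A^\top\Gamma_1+\sqrt t\,y_0)\big].$$

Take expectations. By Bayes' rule we may regard $x_1$ as the true signal. The term containing $y_0$ is then $O(\sqrt{tn})=o(n)$.

Given $x_1,Ax_1,y,y_0$, the vector $\Gamma_1$ is fixed and the rows of $AP$ are independent $\mathcal N(0,P)$. The derivative of $M$ in row $j$ of $A$ is $[\Gamma(x)_j(x-M)x^\top]$. Gaussian integration by parts, followed by (6), gives

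$$\begin{aligned}(n-1)\mathbb Eq&=\mathbb E\big[\langle\Gamma_1,\Gamma_2\rangle(1-R_{12}^2-R_{23}+R_{12}R_{13})\big]+o(n)\\&=\mathbb E\big\{\|[\Gamma]\|^2(1-q)\big\}+o(n)\\&=B\,\mathbb E\big\{\|[\Gamma^{(1)}]\|^2(1-q^-)\big\}+o(n),\end{aligned}\tag{7}$$

where $\Gamma^{(1)}$ is the part of $\Gamma$ in block $1$.

**Step 4: one block.** Let $(A_1,y_1)$ be that block. The last expectation in (7) equals

$$\mathbb E_Q\bigg\{\frac{\|[\nabla\Lambda(A_1x,y_1)]^-\|^2}{[\Lambda(A_1x,y_1)]^-}\,(1-q^-)\bigg\}, \tag{8}$$

where $A_1$, $y_1$ and the other data are independent under $Q$.

As in Diaconis & Freedman (1984), every bounded Lipschitz function $\psi$ satisfies

$$[\psi(A_1x)]^--\mathbb E_N\psi\big(A_1M^-+\sqrt{1-q^-}\,N\big)\to0\quad\text{in }L^2.$$

To see this, expand the square using two samples and integrate over $A_1$. The result is a bounded continuous function of the Gram matrix of $x_1,x_2,M^-$. It vanishes when all three cross products equal $q^-$, and (6) says that they do asymptotically.

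Apply this to $\Lambda(\cdot,y_1)$ and its gradient, which are bounded and Lipschitz for each $y_1$. The Gaussian denominators are positive and tight away from zero. The fraction in (8) is at most $[\|\nabla\Lambda\|^2/\Lambda]^-$, a conditional expectation of an integrable variable whose law does not depend on $n$. It is therefore uniformly integrable, as is its Gaussian counterpart. So (8) equals $\mathbb E\{J(q^-)(1-q^-)\}+o(1)$.

By (5)–(7) and concavity of $q(1-q)$, every limit point $\bar q$ of $\mathbb Eq$ satisfies

$$\bar q\le(1+\varepsilon)\frac{\alpha}{\alpha_*}\bar q(1-\bar q)+\alpha\delta.$$

Letting $\delta\to0$ bounds the error in the original problem below by $\min\{1,\alpha_*/((1+\varepsilon)\alpha)\}$. $\square$

### 2.4. Which algorithm?

#### 2.4.1. Aligning a weak copy

**Proposition 2.** *For $\eta\in(0,1/10)$ there are $\beta\ge1$ and $\delta,c_0,C_0,L_*>0$, depending only on $p,\eta$, with the following property. If $L,B\ge L_*$ and $BL\le m$, a randomized polynomial-time procedure $\operatorname{Align}_L$ maps $y$ and $u\in\mathbb R^{BL}$ to $g\in\mathbb R^{BL}$ such that:*

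*(a) For every input $u$, the output lies in a set $\mathcal G_L$ determined by $y$ and the shifts. This set has at most $e^{C_0B}$ elements, each of norm at most $\sqrt B$. It lies in a nonrandom subspace of dimension at most $C_0B\sqrt L$.*

*(b) Suppose $u$ is a $\tau$-copy, independent of the shifts, with coupling within $\delta$ of $\beta$. Then with probability at least $1-e^{-c_0B}$,*

$$\tau\langle g,Y\rangle\ge(1-\eta)\beta^2B/\sqrt3.$$

*Proof.* Put $\kappa=\eta/5$. Take $f,\chi$ from Lemma 2 with tolerance $\kappa$ and a large coupling $\beta_1$, and put $\beta=\beta_1/\sqrt{1-\kappa}$.

*The procedure.* Split the input with a fresh standard Gaussian vector $\zeta$, as in data fission (Leiner et al., 2021):

$$u'=\sqrt{1-\kappa}\,u+\sqrt\kappa\,\zeta,\qquad u''=\sqrt\kappa\,u-\sqrt{1-\kappa}\,\zeta.$$

In case (b) these are copies of strengths $\tau'=\sqrt{1-\kappa}\,\tau$ and $\tau''=\sqrt\kappa\,\tau$. For every block $b$ and offset $o\equiv\ell_b\pmod W$, form the templates with slope $p$ and put

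$$g_{b,o}=\Pi\sum_k\chi_k\big((\langle e_l,u_b'\rangle)_l\big)\,e_k.$$

Here $\Pi$ is the orthogonal projection that averages over consecutive runs of $\lceil\delta_1\sqrt L\rceil$ coordinates, for a small constant $\delta_1$.

Call $g$ *admissible* if each of its blocks $g_b$ is either $g_{b,o_b}$ or zero, where

$$\sum_b\big|o_b-o_{b-1}-\lfloor pL\rfloor\big|\le5BW,\qquad\sum_b\kappa\big\lceil\|g_b\|^2/\kappa\big\rceil\le(1+2\kappa)B,$$

and $o_0=-\lfloor pL\rfloor$. Find the admissible $\hat g$ maximizing $\langle g,u''\rangle$, and return $\hat g/\sqrt{1+2\kappa}$. Dynamic programming over the block, the offset and the two budgets does this in polynomial time.

*Counting.* The sum of $e^{-|j|/W}$ over a residue class modulo $W$ is at most $2/(1-e^{-1})$. So there are at most $e^{7B}$ choices of offsets and zero blocks. Since $\chi$ takes finitely many values, (a) follows.

*A good admissible vector.* Use the reference offsets. They satisfy the first budget except with probability $e^{-cB}$, by Chernoff's bound. Let

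$$V_b=\|g_{b,o_b^*}\|^2,\qquad H_b=\tau'\langle g_{b,o_b^*},Y_b\rangle.$$

Without $\Pi$, Lemma 3 shows that this pair converges in law to $(\|\chi(O)\|^2,\beta_1\langle\chi(O),\mu\rangle)$. The projection cannot increase $V_b$. It changes $\tau'\langle e_k,Y_b\rangle$ by a quadratic form whose conditional variance given the selection is $O(\tau^2)$. The conditional mean is bounded by a constant times the modulus of continuity of $f_k$ at distance $O(\delta_1)$. So the change is as small as we wish.

Replace a block by zero if its templates use responses from other blocks, or if $V_b$ or $|H_b|$ exceeds a large constant. The resulting pairs are bounded and i.i.d. Choose $\delta_1$ small, then $L_*$ large and $\delta$ small. The means are then at most $1$ and at least $(1-\kappa)\beta_1^2/\sqrt3$, respectively. By Hoeffding's inequality, except with probability $Ce^{-cB}$ we obtain an admissible $g^\circ$ with

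$$\tau\langle g^\circ,Y\rangle\ge(1-3\kappa)\beta^2B/\sqrt3.$$

*The maximizer is almost as good.* Given $(S,y)$, Gaussian regression gives

$$u''=\tau''Y-\frac{\tau'\tau''}{1-\tau'^2}D(u'-\tau'Y)+\zeta',$$

where $\zeta'$ is centered Gaussian, independent of $u'$, with covariance at most $I$.

A union bound over the at most $e^{7B}$ admissible vectors gives $|\langle g,\zeta'\rangle|\le6B$. A union bound over $\mathcal G_L$ gives $|\langle g,D(u'-\tau'Y)\rangle|\le CB$, and the coefficient of this term is $O(L^{-1/2})$. Both bounds fail with probability at most $Ce^{-cB}$. For large $L_*$ it follows that

$$\tau\langle\hat g,Y\rangle\ge\tau\langle g^\circ,Y\rangle-14B/\sqrt\kappa.$$

Choosing $\beta_1$ at the outset so that $14/\sqrt\kappa\le\kappa\beta^2/\sqrt3$ proves (b). $\square$

#### 2.4.2. Iterating the alignment

*Proof of Theorem 1.* Write $x=x^*$ and $\eta=\varepsilon/100$, and take the constants of Proposition 2. Our target squared correlation is

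$$q_*=\min\{1-(1+\varepsilon/2)\alpha_*/\alpha,\ 2c_*/\theta^2\}<1.$$

The constant $c_*$ will depend only on $p,\eta$. Other constants may also depend on $\theta,\alpha$.

Let $A_0$ consist of the first $m_0=\lfloor(1-\eta)m\rfloor$ rows of $A$. Write $A_0=zx^\top+G$, where $z=A_0x$. Then $G$ is a standard Gaussian map on $x^\perp$, independent of $(S,y,z)$. Outputs of $\operatorname{Align}$ are padded with zeros.

For $0<a\le\sqrt{q_*}$, round $a$ down to a point $\bar a$ of a fine geometric grid, and set

$$L(a)=\Big\lceil\frac{\beta^4\alpha_*}{3(1-\eta)^2\bar a^4}\Big\rceil,\qquad B(a)=\lfloor m_0/L(a)\rfloor.$$

If $c_*$ is small, then $L(a)\ge L_*$, and by (3) a $\sqrt{1-\eta}\,\theta a$-copy has coupling within $\delta$ of $\beta$. Whenever $B(a)\ge1$ we have $B(a)\asymp a^4m$. The shifts for all lengths are drawn in advance.

**Step 1: a run with advice.** Put $B_0=\lceil C_1\log m\rceil$, with $C_1$ large, and $L_0=\lfloor m_0/B_0\rfloor$. Given $g_0\in\mathcal G_{L_0}$, let $v_1$ be the unit vector along $A_0^\top g_0$. Round $t\ge1$ computes

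$$\begin{aligned}u_t&=(I-P_t)A_0v_t+h_t,\\ g_t&=\operatorname{Align}_{L_t}\big(y,\sqrt{1-\eta}\,u_t+\sqrt\eta\,\zeta_t\big),\\ v_{t+1}&=\text{the unit vector along }A_0^\top g_t-\lambda_tv_t.\end{aligned}\tag{9}$$

Here $P_t$ projects onto the span of $g_0,\dots,g_{t-1}$, and $\zeta_t$ is a fresh standard Gaussian vector. The *advice* consists of $g_0$ and the triples $(L_t,h_t,\lambda_t)$.

We first let the advice depend on hidden variables, and show that the run reaches $q_*$ within $T=O(\log m)$ rounds. Write $v_t=a_tx+\sqrt{1-a_t^2}\,w_t$, with $w_t\perp x$ a unit vector. Stop once $a_t^2\ge q_*$. Until then, take $L_t=L(a_t)$ and $B_t=B(a_t)$.

Let $g_0$ maximize $\langle g,Y\rangle$ over $\mathcal G_{L_0}$. Proposition 2, applied to an auxiliary copy, shows that this maximum is at least $cB_0L_0^{1/4}$ with high probability. Since $z$ is a $\theta$-copy and $G$ is independent of $g_0$,

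$$\langle g_0,z\rangle=\theta\langle g_0,Y\rangle+O_P(\sqrt{B_0}),\qquad\|G^\top g_0\|\le2\sqrt{nB_0}.$$

Hence $a_1\ge c(B_0/m)^{1/4}$ and $B_1\ge cB_0$, with $c$ independent of $C_1$.

**Step 2: Gaussian conditioning.** Apply Gram–Schmidt to $(g_k)$ and to $(w_k)$, obtaining $(\hat g_k)$ and $(\hat w_k)$. A dependent vector is replaced by zero. Let $Q_k$ project onto the span of $w_1,\dots,w_k$.

The run reveals $G^\top\hat g_0,G\hat w_1,G^\top\hat g_1,\dots$ in this order. At each stage, the part of $G$ orthogonal to the revealed directions on both sides is still standard Gaussian. So there are standard Gaussian vectors $\phi_k\in\mathbb R^{m_0}$ and $\psi_k\in x^\perp$, each independent of $(S,y,z)$, the shifts and everything revealed before it, such that

$$(I-P_k)G\hat w_k=(I-P_k)\phi_k,\qquad(I-Q_k)G^\top\hat g_k=(I-Q_k)\psi_k$$

for all nonzero queries. Unused vectors are filled in independently.

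Put $\Phi=[\phi_1,\dots,\phi_t]$ and $b=(\langle w_t,\hat w_k\rangle)_{k\le t}$, a unit vector. The first identity gives

$$(I-P_t)A_0v_t=(I-P_t)\bar u_t,\qquad\bar u_t:=a_tz+\sqrt{1-a_t^2}\,\Phi b. \tag{10}$$

The two identities together give

$$G^\top g_t=\sum_{k\le t}\langle g_t,\hat g_k\rangle\psi_k+\sum_{l\le t}\langle g_t,\phi_l\rangle\hat w_l+o(\sqrt n\,\|g_t\|). \tag{11}$$

The remainder is $-\sum_{k,l}\langle g_t,\hat g_k\rangle E_{kl}\hat w_l$, where $E_{kl}=\langle\psi_k,\hat w_l\rangle$ for $l\le k$ and $E_{kl}=\langle\hat g_k,\phi_l\rangle$ for $l>k$. Each $E_{kl}$ is conditionally Gaussian with variance at most one, so all are $O(\sqrt{\log m})$ with high probability. The first sum in (11) has norm at most $(1+o(1))\sqrt n\,\|g_t\|$.

For small constants $\delta_2,\delta_3$, choose advice satisfying

$$\Big|\lambda_t-\frac{\langle g_t,\Phi b\rangle}{\sqrt{1-a_t^2}}\Big|\le\delta_2B_t,\qquad\|h_t-P_t\bar u_t\|\le\delta_3\sqrt{B_t}. \tag{12}$$

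Then (10) gives $\|u_t-\bar u_t\|\le\delta_3\sqrt{B_t}$. We take $\delta_2=\eta/(5\sqrt{1+\alpha})$.

**Step 3: one round.** First fix nonrandom $a,b$ with $B=B(a)\ge t\log m$. Compute $g$ as in (9), but from $\bar u=az+\sqrt{1-a^2}\,\Phi b$. We claim that, except with probability $e^{-c_1B}$,

$$\sigma:=\langle g,z\rangle-\frac{a\langle g,\Phi b\rangle}{\sqrt{1-a^2}}\ge(1-3\eta)\frac{\beta^2B}{\sqrt3\,a},\qquad\|(I-bb^\top)\Phi^\top g\|\le\delta_2B. \tag{13}$$

The second bound holds because $\Phi(I-bb^\top)$ is independent of $g$ and $\|g\|\le\sqrt B$.

For the first, note that $\sigma=\langle g,z-a\bar u\rangle/(1-a^2)$. Given $(S,y,\bar u,g)$, this is Gaussian with variance at most $B/(1-q_*)$ and mean

$$\theta\langle g,Y\rangle-\frac{\theta^2a}{1-\theta^2a^2}\langle g,D(\bar u-\theta aY)\rangle.$$

By Proposition 2(b), the first term is at least $(1-\eta)\beta^2B/(\sqrt3a)$. By a union bound over $\mathcal G_L$, the last inner product is at most $C(p,\eta)B$. Since $\theta^2a^2\le2c_*$, a small $c_*=c_*(p,\eta)$ makes the second term at most $\eta\beta^2B/(\sqrt3a)$. A Gaussian tail bound now gives (13).

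In the run, $a_t$ and $b$ are random and the input is perturbed. To handle this, take an $m^{-2}$-net of pairs $(a,b)$ in each grid cell. It has at most $(Cm^2)^{t+1}$ points. Let $\pi(a,b)$ be the probability that (13) fails, given $S,y,z,\Phi$ and the shifts. For a large $C_2$, Markov's inequality and a union bound show that, with high probability, $\pi(a,b)\le e^{-c_1B/2}$ at all net points, for all $t\le T$ and all cells with $B\ge C_2t\log m$.

Moving $(a_t,b)$ to a nearby net point changes $\bar u$ and the expressions in (13) by $o(1)$. The actual $u_t$ is thus within $2\delta_3\sqrt B$ of the net's $\bar u$. This difference is determined before $\zeta_t$ is drawn. Shifting $\zeta_t$ and applying Cauchy–Schwarz bounds the conditional failure probability by

$$\sqrt{\pi}\,\exp(2\delta_3^2B/\eta)\le e^{-c_1B/8}$$

for small $\delta_3$. Hence, with high probability, (13) holds up to $o(1)$ in every round with $B_t\ge C_2t\log m$.

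**Step 4: growth.** In such a round, (11)–(13) show that $A_0^\top g_t-\lambda_tv_t$ has component at least $(1-4\eta)\beta^2B_t/(\sqrt3a_t)$ along $x$. Its orthogonal component has norm at most

$$(1+o(1))\sqrt{nB_t}+2\delta_2B_t\le(1+\eta)\sqrt{nB_t}.$$

Substituting $B_t=B(a_t)$ gives

$$\frac{a_{t+1}^2}{1-a_{t+1}^2}\ge\frac{(1-4\eta)^2}{(1+\eta)^2}\cdot\frac{\beta^4B_t}{3a_t^2n}\ge(1-20\eta)\frac{\alpha}{\alpha_*}a_t^2.$$

As long as $a_t^2<q_*$, it follows that $a_{t+1}^2\ge(1+\nu)a_t^2$ for a constant $\nu>0$. Therefore

$$B_l\le C(1+\nu)^{-2(t-l)}B_t\qquad(0\le l\le t). \tag{14}$$

If $C_1$ is large, (14) maintains $B_t\ge C_2t\log m$ by induction. The run reaches $q_*$ within $T=\lceil\log m/\log(1+\nu)\rceil$ rounds.

**Step 5: the advice is short.** There are $e^{C_0B_0}=m^{O(1)}$ choices of $g_0$. The lengths $L_1,L_2,\dots$ form a monotone sequence of $O(\log m)$ terms from $O(\log m)$ values. This also gives $m^{O(1)}$ choices.

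With high probability, for all such sequences and all $g_k\in\mathcal G_{L_k}$, the projection $P$ onto the span of $g_0,\dots,g_l$ satisfies

$$\|P[\phi_1,\dots,\phi_T]\|_{\rm op}^2\le C\sum_{k\le l}B_k,\qquad\|Pz\|^2\le C\sum_{k\le l}\sqrt{mB_k}. \tag{15}$$

The first bound is a union bound over the sets $\mathcal G_{L_k}$, which are independent of the $\phi$'s. The second uses the nonrandom subspaces in Proposition 2(a).

By (14) and (15), $|\langle g_t,\Phi b\rangle|\le CB_t$. So boundedly many multiples of $\delta_2B_t$ suffice for $\lambda_t$. Since $a_t\le C(B_t/m)^{1/4}$, we also have

$$\|P_{l+1}\bar u_t\|\le C(B_lB_t)^{1/4}\le C(1+\nu)^{-(t-l)/2}\sqrt{B_t}.$$

Thus, for a constant $k_0$, discarding all but the last $k_0$ Gram–Schmidt coordinates of $P_t\bar u_t$ changes it by at most $\delta_3\sqrt{B_t}/2$. Round the remaining coordinates to multiples of $\delta_3\sqrt{B_t}/k_0$. This gives an $h_t$ satisfying (12), chosen from boundedly many possibilities.

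There are therefore $m^{O(1)}$ advice strings. The algorithm runs all of them with the same random draws and lists all their iterates. With high probability, one member of the list has correlation at least $\sqrt{q_*}$.

**Step 6: choosing from the list.** The list does not use the rows beyond $m_0$. Put

$$g^\sharp_j=\sum_{i:\,|i-pj|\le m^{2/3}}y_i\quad(j>m_0),\qquad g^\sharp_j=0\quad(j\le m_0),$$

and return the member $v$ maximizing $\langle g^\sharp,Av\rangle$.

With high probability, $|X_j-pj|\le m^{2/3}$ for all $j$, and at least $cm$ of the last rows survive. Given such an $S$, the variable $\langle g^\sharp,Ax\rangle$ has mean at least $cm$ and variance $O(m^{5/3})$. Also $\mathbb E\|g^\sharp\|^2=O(m^{5/3})$. The last rows of $A(I-xx^\top)$ are independent of the list and of $g^\sharp$. So, uniformly over the list,

$$\langle g^\sharp,Av\rangle=\langle g^\sharp,Ax\rangle\langle x,v\rangle+O_P\big(m^{5/6}\sqrt{\log m}\big).$$

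The output has correlation at least $\sqrt{q_*}-o_P(1)$. Since $q_*$ strictly exceeds the minimum in the theorem, the proof is complete. $\square$

## 3. Applications

We first combine the two theorems.

**Corollary 1.** *Fix $p,\varepsilon\in(0,1)$, and let $x^*$ be uniform on the sphere. For all sufficiently small $\theta$ and every $\alpha$, each limit point of the least mean squared error in (1) lies between*

$$\min\{1,(1-\varepsilon)\alpha_*/\alpha\}\quad\text{and}\quad\min\{1,(1+\varepsilon)\alpha_*/\alpha\}.$$

*The upper bound is attained in polynomial time.*

*Proof.* The lower bound is Theorem 2. Put $q=1-(1+\varepsilon)\alpha_*/\alpha$. If $q\le0$, return $0$. Otherwise, for $\theta^2\le c_*$, Theorem 1 gives $\|\sqrt q\,\hat x-x^*\|^2\le1-q$ with probability tending to one, and the error is always bounded. $\square$

This measures the value of time stamps. If $S$ is known, the linear estimate of §1 reaches squared error $\Delta<1$ with about $n/(p\theta^2\Delta)$ measurements. If $S$ is unknown and $\theta$ is small, the number that is necessary and sufficient is asymptotically

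$$\frac{3(1-p)\,n}{p^3\theta^4\Delta}.$$

Theorem 1 also covers noiseless data.

**Corollary 2.** *In (1) with $\theta=1$, positive limiting correlation is attainable in polynomial time whenever the expected number of survivors per unknown, $p\alpha$, exceeds $3(1-p)/p^2$.*

For example, when half the measurements are lost, any fixed ratio above $6$ survivors per unknown suffices.

The restriction to small $\theta$ in Theorem 2 cannot simply be dropped. At $\theta=1$, exhaustive search succeeds with $2n$ survivors (Unnikrishnan et al., 2018). Whether a polynomial-time algorithm can succeed below $\alpha_*$ at high signal-to-noise ratio remains open.
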